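# Low-dimensional couplings and the price of invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of coupling a Gaussian to a well-conditioned log-concave graphical model by an invertible map, measured in local evaluations of the model per sample. On any graph with $n$ nodes and maximum degree $\Delta$, total variation error $\varepsilon$ is attained by an explicit composition of $O(n^2/\varepsilon^2)$ monotone triangular maps. Each involves at most $\Delta+1$ variables, whatever the treewidth.

Our main result is that training cannot improve this rate. Let a map be fitted with unlimited computation and unlimited access to the target, and let it retain polynomially many bits. On graphs of logarithmic degree, evaluating the map and its inverse still requires $n^2/\varepsilon^2$ model evaluations, up to logarithmic factors. Sampling requires only $O(n\log(n/\varepsilon))$. The same barrier holds for trained variational bounds on the evidence. For explicit analytic models on cubic graphs, we also show that flows of size polynomial in $n$ and $\log(1/\varepsilon)$ do not exist unless the polynomial hierarchy collapses.

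## 1 Introduction

This paper concerns the cost of representing a continuous graphical model by an invertible transport map. A map that pushes a Gaussian forward to a target $\pi=e^{-V}/Z$ on $\mathbb R^n$ does more than generate samples. Because it is invertible, it provides the density of each sample, and hence importance weights, a training objective, and a lower bound on the evidence $\log Z$. These features motivate both measure transport in Bayesian inference (Moselhy and Marzouk, 2012) and normalizing flows (Rezende and Mohamed, 2015).

Spantini, Bigoni and Marzouk (2018) showed that the Markov properties of $\pi$ yield maps that are sparse or *decomposable*, that is, compositions of maps in few variables. Their constructions eliminate the nodes of the graph in turn, so the dimension they guarantee exceeds the treewidth. The treewidth is small for a chain, but it is of order $\sqrt n$ for a square grid and of order $n$ for an expander. Two questions follow. Do efficient low-dimensional couplings exist on such graphs? And can a map, once trained, be as cheap to run as a good sampler?

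We answer the first question positively, for approximate couplings, and the second negatively, with matching bounds. For log-concave targets with condition number two, on graphs whose degree is a large enough multiple of $\log(n/\varepsilon)$, the worst-case costs are as follows.

| Task | Local evaluations per sample |
|---|---|
| Sampling (Ascolani, Lavenant and Zanella, 2024) | $O(n\log(n/\varepsilon))$ |
| Invertible transport, no training (Corollary 4.1) | $O(n^2/\varepsilon^2)$ |
| Invertible transport, arbitrary training, polynomial storage (Corollary 5.1) | $\widetilde\Omega(n^2/\varepsilon^2)$ |

For a fixed degree $\Delta$, the optimal sum of storage and evaluations is $(n/\varepsilon)^{2-O(1/\Delta)}$.

Earlier approximation results have a different form. Zech and Marzouk (2022) obtain error $\exp(-cN^{1/n})$ with $N$ coefficients for analytic densities on a cube. Lee et al. (2021) approximate Gaussian-padded log-concave targets in Wasserstein distance, without stating a bound on depth. Geshkovski and Ruiz-Balet (2026) use $O(\varepsilon^{-2})$ layers, with a constant that depends on $n$ and on Sobolev regularity of order greater than $n/2+2$.

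Our construction freezes the random numbers of a Markov chain to obtain a bijection. This device is due to Neal (2012) and Murray and Elliott (2012), and Neal anticipated combining it with annealing. Xu and Campbell (2025) use it to build convergent mixtures of maps. Heng, Doucet and Pokern (2015) build a different flow from full conditionals.

Among lower bounds, Koehler, Mehta and Risteski (2021) separate invertible networks from general generators by counting parameters. Wee (2004) separates compression from sampling for discrete oracle sources. The closest result is that of Ge, Lee and Lu (2020), who show that estimating $Z$ for a log-concave target takes $n^{1-o(1)}/\varepsilon^{2-o(1)}$ evaluations of $V$ and $\nabla V$; see also Guo et al. (2026). Such bounds do not apply to trained maps, since training can compute $Z$ and store it. Our bound holds even then.

Section 2 fixes notation and Section 3 defines the cost of a trained map. Section 4 constructs decomposable transports on arbitrary graphs, and Section 5 contains the lower bounds. Neither of these two sections depends on the other. Section 6 discusses what remains open. The proofs are in Appendix A.

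## 2 Notation

**Densities.** We write $\eta$ for the standard Gaussian density and $T_\sharp\rho$ for the pushforward of $\rho$ by $T$. The total variation and Hellinger distances are
$$\mathrm{TV}(\rho,\rho')=\tfrac12\|\rho-\rho'\|_1,\qquad H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_2 .$$
They satisfy $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge2$ and $0<\varepsilon<1$.

**Maps.** A *map* is a $C^1$ diffeomorphism between open sets of full measure in $\mathbb R^n\times(0,1)^r$, for some $r\ge0$. The last $r$ coordinates are auxiliary, and densities on $\mathbb R^n$ are extended to them by the uniform density.

An *elementary map* is a $C^1$ diffeomorphism of all of $\mathbb R^n$ that changes one coordinate and is increasing in that coordinate. Its *effective dimension* is the number of coordinates it involves. In the terminology of Spantini et al., an elementary map is monotone and generalized triangular. Its inverse is elementary and has the same effective dimension.

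**Targets.** A density $e^{-V}/Z$ factorizes according to a graph $G$ if $V(x)=\sum_\alpha V_\alpha(x_\alpha)$, where $\alpha$ runs over the maximal cliques. We denote by $\mathcal P(G,\kappa)$ the class of such targets with $C^2$ potentials and
$$\nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq\kappa I .$$
We write $x_{-i}$ for the coordinates other than $x_i$.

## 3 Trained transport maps: a model of cost

A map can draw on stored parameters and on calls to the model. We count both.

**Definition 3.1 (Local queries).** A *line query* $(x,i)$ returns each potential $V_\alpha$ with $i\in\alpha$, together with its derivatives, along the whole line $x+\mathbb Re_i$. A *point query* returns only the values of these potentials at $x$.

A line query determines the conditional density of $x_i$ given $x_{-i}$. It therefore pays for one Gibbs update, or one scalar Knothe–Rosenblatt rearrangement. Evaluating $V$ and $\nabla V$ at a point takes at most $n$ line queries.

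**Definition 3.2 (Transport scheme).** An *$(s,q,\varepsilon)$ transport scheme* for $\mathcal P(G,\kappa)$ assigns to each target $\pi$, in an arbitrary way, a map $T$ and a string $\theta\in\{0,1\}^s$ such that:

1. two fixed algorithms, given $\theta$ and $x$, return $T(x)$ and $T^{-1}(x)$, each after at most $q$ adaptive line queries;
2. $\mathrm{TV}(T_\sharp\eta,\pi)\le\varepsilon$.

The scheme may depend on a random seed, drawn once and independently of the target. The seed is not counted in $s$, and the error is then averaged over it.

The assignment of $\theta$ represents training, and it is free. Computation between queries is also free: we require only that the algorithms be Borel measurable. No architecture is prescribed.

For comparison, each random-scan Gibbs update contracts relative entropy by the factor $1-1/(\kappa n)$ on $\mathcal P(G,\kappa)$ (Ascolani, Lavenant and Zanella, 2024). Since $\mathrm{KL}(\eta\,\|\,\pi)\le\kappa n/2$, sampling with error $\varepsilon$ takes $O(\kappa n\log(\kappa n/\varepsilon))$ line queries.

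## 4 Decomposable transports on arbitrary graphs

### 4.1 Annealing with frozen randomness

A bijection that preserves $\pi$ cannot bring another density closer to $\pi$ in total variation. It can do so, however, as part of a sequence of bijections that preserve slowly changing densities.

**Lemma 4.1 (Frozen annealing).** *Let $\rho_0,\dots,\rho_K$ be positive densities and let $F_1,\dots,F_K$ be independent random maps. Put*
$$\mathcal E_k(\varphi)=\mathbb E\int(\varphi\circ F_k-\varphi)^2\rho_k .$$
*Suppose that there are $\ell>0$ and $B\ge2$ such that, for all $k\ge1$ and all measurable $\varphi$ with values in $[0,2]$,*
$$H(\rho_k,\rho_{k-1})\le\ell,\qquad \mathbb E\,H^2\big((F_k)_\sharp\rho_k,\rho_k\big)\le2\ell^2,\qquad \operatorname{Var}_{\rho_k}\varphi\le\frac B2\big(\mathcal E_k(\varphi)+4\ell^2\big).$$
*Independently for each $k$, let $\widetilde F_k$ be $F_k$, $F_k^{-1}$ or the identity, with probabilities $\frac14,\frac14,\frac12$. Then $T=\widetilde F_K\circ\dots\circ\widetilde F_1$ satisfies*
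$$\mathbb E\,H^2(T_\sharp\rho_0,\rho_K)\le30BK\ell^2 .$$

The expectation is outside the distance, so a typical realization of $T$ is accurate. The lemma is a counterpart of annealed importance sampling (Neal, 2001) for a single deterministic map. Its proof follows the square root of the density, on which maps act linearly. Phase randomization in quantum computing works similarly (Boixo, Knill and Somma, 2009).

### 4.2 Decomposition without fill-in

Given a positive density $\rho$, let $\Phi_i(x)$ be the conditional distribution function of $x_i$ given $x_{-i}$. For $\xi\in(0,1)$, let $R_{i,\xi}$ change $x_i$ so that
$$\Phi_i\longmapsto\Phi_i+\xi\pmod 1. \tag{4.1}$$
This rotation preserves $\rho$ and involves only node $i$ and its neighbors. When $\xi$ is uniform, it performs a Gibbs update. It is discontinuous, but five elementary maps reproduce it outside a set of small probability.

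**Theorem 4.1 (Decomposition of transport maps on any graph).** *Let $G$ have maximum degree $\Delta\ge1$. Let $(\pi_t)_{0\le t\le1}$ be positive continuous densities that factorize according to $G$, with $\pi_0=\eta$. Assume that their conditional distribution functions are $C^1$ and that their second moments are uniformly bounded. Suppose that, for some $\Lambda,\tau\ge1$ and all bounded $\varphi$,*
$$H(\pi_t,\pi_{t'})\le\Lambda|t-t'|,\qquad \operatorname{Var}_{\pi_t}\varphi\le\tau\sum_i\mathbb E_{\pi_t}\operatorname{Var}(\varphi\mid x_{-i}). \tag{4.2}$$
*Let $K=\lceil30n\tau\Lambda^2/\varepsilon^2\rceil$. Then there is an explicit random composition $T$ of at most $5K$ elementary maps, each of effective dimension at most $\Delta+1$, such that $\mathbb E\,H^2(T_\sharp\eta,\pi_1)\le\varepsilon^2$.*

The second condition in (4.2) says that the Gibbs sampler relaxes in $\tau$ sweeps. Convexity is not assumed. No variable is marginalized, so the graph acquires no new edges. The construction uses no optimization and no auxiliary variables.

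**Corollary 4.1 (Log-concave targets).** *For every target in $\mathcal P(G,\kappa)$, Theorem 4.1 applies with $K=\lceil30\kappa^2n^2/\varepsilon^2\rceil$. The result is a $(0,2K,\varepsilon)$ transport scheme.*

On a square grid, for example, every factor has effective dimension at most five. The rate does not depend on the power of line queries.

**Proposition 4.1 (Point queries).** *With one auxiliary variable, $\mathcal P(G,\kappa)$ has a transport scheme with $s=0$ and error $\varepsilon$ that makes $O(\kappa^3n^2/\varepsilon^2)$ point queries.*

## 5 The price of invertibility

### 5.1 A lower bound that survives training

Let $G_{n,\omega}$ be the graph on $n$ nodes consisting of $\lfloor n/\omega\rfloor$ disjoint cliques of size $\omega$, with any remaining nodes isolated. Its maximum degree is $\omega-1$. The following theorem is our main result.

**Theorem 5.1 (Lower bound for trained maps).** *Let $\varepsilon\le1/50$, and let the integers $2\le\omega\le n$, $m\ge2$ and $s\ge0$ satisfy*
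$$m^\omega\ge2(s+1)(n/\varepsilon)^3. \tag{5.1}$$
*Then every $(s,q,\varepsilon)$ transport scheme for $\mathcal P(G_{n,\omega},2)$ satisfies*
$$q+n\ \ge\ \frac{c\,n^2}{m^5\,\omega^8\,\varepsilon^2\log(1/\varepsilon)}. \tag{5.2}$$
*If the forward algorithm computes a map for every pair of a target and a string $\theta$, then (5.2) holds even when no algorithm for $T^{-1}$ is provided.*

The last sentence covers architectures that are invertible by construction. The integer $m$ is a free parameter, and two choices of it give the following bounds.

**Corollary 5.1 (Optimality).** *Let $\varepsilon\le1/50$ and $N=n/\varepsilon$. Consider an $(s,q,\varepsilon)$ transport scheme for $\mathcal P(G_{n,\omega},2)$, where $\omega\le n$.*

1. *If $\omega=\lceil\log_2(2(s+1)N^3)\rceil$, then $q+n\ge cN^2/\log^9((s+1)N)$.*
2. *If $\omega=\Delta+1$ for a fixed $\Delta\ge25$, and $N$ is large enough in terms of $\Delta$, then $s+q\ge N^{2-25/\Delta}$.*

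Thus the untrained maps of Section 4 have the optimal exponent in both $n$ and $\varepsilon$. Storage enters Part 1 only through its logarithm. The bound is nearly quadratic in $n$ even at constant accuracy. Since a gradient costs at most $n$ line queries, a flow with polynomial storage needs $\widetilde\Omega(n/\varepsilon^2)$ gradient evaluations in the setting of Part 1.

The reason is that an accurate map *certifies* the value of $Z$. Consider its importance weight
$$w(x)=e^{-V(T(x))}\,|\det\nabla T(x)|\,/\,\eta(x).$$
For $x\sim\eta$, the change of variables formula gives
$$\mathbb E\,w=Z,\qquad \mathbb E\,(1-w/Z)_+=\mathrm{TV}(T_\sharp\eta,\pi). \tag{5.3}$$
Now keep $\theta$ fixed and slightly bias many fine features of $V$, so that $Z$ falls by a large multiple of $\varepsilon$. Injectivity forces the mean weight to fall too. A single evaluation of the map must therefore be sensitive to the bias, and this takes many queries. A sampler has no such constraint.

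### 5.2 Connection to variational bounds

The same argument applies to other objects that certify $Z$.

**Definition 5.1 (Evidence scheme).** An *$(s,q)$ evidence scheme* is trained as in Definition 3.2. Given $\theta$, a randomized algorithm makes at most $q$ line queries and returns $w\ge0$. We require $\mathbb E\,w\le Z$ for every target, every $\theta$ and every seed. The *gap* is $\log Z-\mathbb E\log w$ at the trained value of $\theta$, averaged over the seed.

Examples include the evidence lower bound of a flow or a mixture of flows, importance-weighted bounds, and annealed or sequential importance sampling with learned proposals.

**Theorem 5.2 (Lower bound for variational inference).** *Let $\varepsilon,\omega,m,s$ be as in Theorem 5.1. If an $(s,q)$ evidence scheme has gap at most $\varepsilon^2/2$ on all of $\mathcal P(G_{n,\omega},2)$, then (5.2) holds.*

With logarithmic degree and polynomial storage, a small gap $g$ therefore costs $\widetilde\Omega(n^2/g)$ local evaluations per sample, however well the parameters are optimized.

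### 5.3 Explicit models

The targets behind Theorem 5.1 contain more detail than $\theta$ can store. A barrier remains for targets given by a short formula. For a cubic graph $G$ and $0\le\lambda\le1/20$, let
$$\pi_{G,\lambda}(x)\ \propto\ \eta(x)\prod_{ij\in E(G)}(1+\lambda\sin x_i\sin x_j). \tag{5.4}$$
Each row of $\nabla^2V-I$ has absolute sum at most $6\lambda/(1-\lambda)^2<1/3$. These analytic targets therefore have condition number at most two.

**Definition 5.2 (Computable architecture).** A *computable architecture* is a polynomial-time decidable set of binary strings. Each string $d$ specifies a dimension $n\le|d|$ and a $C^1$ diffeomorphism $T_d$ of $\mathbb R^n$. Given $d$, an integer $k$, and access to binary approximations of $x\in[-k,k]^n$, a fixed algorithm returns $T_d(x)$ and $\log|\det\nabla T_d(x)|$ to within $2^{-k}$, in time polynomial in $|d|$ and $k$.

**Theorem 5.3 (No high-accuracy flows).** *Suppose that some computable architecture contains, for every target (5.4) and every $\varepsilon$, a map with total variation error at most $\varepsilon$ and description length polynomial in $n$ and $\log(1/\varepsilon)$. Then the polynomial hierarchy collapses.*

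The hypothesis asks only that the descriptions exist. They need not be easy to find.

## 6 Discussion

**Degree and treewidth.** The upper bound holds on every graph, including expanders. The lower bound already holds on disjoint cliques, whose treewidth equals their degree. For well-conditioned targets, large treewidth can therefore raise the worst-case exponent of $s+q$ by at most $25/\Delta$.

**What training can do.** Our lower bounds concern the worst case. Training can still precondition a target or exploit special structure, such as Gaussianity or the chain structure studied by Spantini et al. It cannot make invertible maps as efficient as samplers across the whole class.

**Further extensions.** We have not found the exact exponent for small degree, or the optimal dependence on $\kappa$. Our upper bounds are in Hellinger distance, and we make no claim about the conditioning of the composed map. Finally, Theorem 5.1 leaves out one kind of map: one that is injective only at its trained parameters and whose inverse is also expensive to evaluate.

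## Appendix A. Proofs of the main results

### A.1 Upper bounds

**Proof of Lemma 4.1.** For a map $F$, let $U_Ff=(f\circ F)|\det\nabla F|^{1/2}$. This operator is unitary on $L^2$, preserves positivity, and satisfies $U_F^{-1}\sqrt\rho=\sqrt{F_\sharp\rho}$. Put
$$\psi_k=\sqrt{\rho_k},\qquad f_k=\mathbb E\sqrt{(\widetilde F_k\circ\dots\circ\widetilde F_1)_\sharp\rho_0},\qquad Y_k=\|(2\psi_k-f_k)_+\|_2^2 .$$
By independence, $f_k=P_kf_{k-1}$, where $P_k=\frac12I+\frac14\mathbb E(U_{F_k}+U_{F_k}^{-1})$. The operator $P_k$ preserves positivity, is self-adjoint, and satisfies $0\preceq P_k\preceq I$.

We have $Y_0=1$ and
$$\sqrt{Y_K}\ge\langle2\psi_K-f_K,\psi_K\rangle=1+\tfrac12\mathbb E\,H^2(T_\sharp\rho_0,\rho_K).$$
Hence the expected squared error is at most $Y_K-1$. It suffices to show that $Y_k-Y_{k-1}\le30B\ell^2$.

Fix $k$ and drop it from the notation, using primes for the index $k-1$. Write $U=U_F$, and define
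$$f=\min(f_{k-1},2\psi)=\varphi\psi,\qquad 0\le\varphi\le2 .$$
Let $\mathcal Q(g,h)=\langle g,(I-P)h\rangle=\frac14\mathbb E\langle Ug-g,Uh-h\rangle$, and put
$$u^2=\mathcal Q(f,f),\qquad D^2=4\mathcal Q(\psi,\psi)=\mathbb E\,H^2(F_\sharp\rho,\rho)\le2\ell^2 .$$

*Applying the map.* We have $f_k\ge Pf$ and $(I-P)^2\preceq I-P$. Therefore
$$Y_k\le\|2\psi-Pf\|^2\le\|2\psi-f\|^2+4\mathcal Q(\psi,f)-\mathcal Q(f,f)\le\|2\psi-f\|^2+2Du-u^2. \tag{A.1}$$

*Changing the density.* Note that $2\psi-f=(2\psi-f_{k-1})_+$ and that
$$2\psi(\psi-\psi')=\rho-\rho'+(\psi-\psi')^2. \tag{A.2}$$
Convexity of $y\mapsto y_+^2$ gives
$$\|2\psi-f\|^2\le Y_{k-1}+4\int(2-\varphi)\psi(\psi-\psi')\le Y_{k-1}+2\Big|\int\varphi(\rho-\rho')\Big|+4\ell^2. \tag{A.3}$$

*Using the variance inequality.* The identity
$$Uf-f=(\varphi\circ F-\varphi)\psi+(\varphi\circ F)(U\psi-\psi)$$
implies $\sqrt{\mathcal E(\varphi)}\le2u+2D$. Let $\beta=\ell\sqrt{2B}$. Subtract from $\varphi$ its mean under $\rho$ and apply (A.2). This yields
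$$\Big|\int\varphi(\rho-\rho')\Big|\le2\ell\sqrt{\operatorname{Var}_\rho\varphi}+2\ell^2\le\beta(2u+2D+2\ell)+2\ell^2 .$$
Combining this with (A.1) and (A.3), and maximizing over $u$, we obtain
$$Y_k-Y_{k-1}\le(2\beta+D)^2+4\beta D+4\beta\ell+8\ell^2\le10\beta^2+5D^2+10\ell^2\le20(B+1)\ell^2 .$$
This is at most $30B\ell^2$ because $B\ge2$. $\square$

**Proof of Theorem 4.1.** Put $\rho_k=\pi_{k/K}$ and $\ell=\Lambda/K\le1$. Let $M_2$ bound $\mathbb E_{\pi_t}|x|^2$, and set $\delta=\ell^2/8$ and $R=\sqrt{2M_2}/\ell$. Fix two smooth functions:

- an increasing diffeomorphism $\iota:(0,1)\to\mathbb R$ that is the identity on $[\delta,1-\delta]$;
- a function $h$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

To define $F_k$, draw $i\in\{1,\dots,n\}$ and $\xi\in(0,1)$ uniformly, and let $j=i+1$ modulo $n$. Let $S$ be the elementary map that replaces $x_i$ by $\iota(\Phi_i(x))$, with $\Phi_i$ computed from $\rho_k$. The map $F_k$ applies $S$, then the three shears
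$$x_j\leftarrow x_j+4R\,h\Big(\frac{x_i-1+\xi}{\delta}\Big),\qquad x_i\leftarrow x_i+\xi-h\Big(\frac{x_j}{R}-2\Big),\qquad x_j\leftarrow x_j-4R\,h\Big(\frac{\xi-x_i}{\delta}\Big),$$
and then $S^{-1}$. These five maps are elementary, with effective dimension at most $\Delta+1$.

Suppose that $|x_j|\le R$ and that $z=\Phi_i(x)$ is at distance at least $\delta$ from each of $0$, $1-\xi$ and $1$.

- If $z<1-\xi$, all three values of $h$ are $0$, and $z$ becomes $z+\xi$.
- If $z>1-\xi$, all three values are $1$, and $z$ becomes $z+\xi-1$.

In both cases $x_j$ ends at its initial value and the new value of $z$ lies in $[\delta,1-\delta]$. Hence $F_k(x)=R_{i,\xi}(x)$. For each $(i,\xi)$, the remaining points have $\rho_k$-probability at most $4\delta+M_2/R^2=\ell^2$.

Since $R_{i,\xi}$ preserves $\rho_k$, it follows that $H^2((F_k)_\sharp\rho_k,\rho_k)\le2\ell^2$. For $0\le\varphi\le2$ it also follows that
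$$\mathcal E_k(\varphi)+4\ell^2\ge\mathbb E\int(\varphi\circ R_{i,\xi}-\varphi)^2\rho_k=\frac2n\sum_i\mathbb E_{\rho_k}\operatorname{Var}(\varphi\mid x_{-i})\ge\frac{2}{n\tau}\operatorname{Var}_{\rho_k}\varphi .$$
Lemma 4.1 with $B=n\tau$ bounds the expected squared error by $30n\tau\Lambda^2/K\le\varepsilon^2$. $\square$

**Proof of Corollary 4.1.** Let $W=V-|x|^2/2$, $V_t=|x|^2/2+tW$ and $\mu_t\propto e^{-V_t}$. Each $\mu_t$ belongs to $\mathcal P(G,\kappa)$. Under $\mu_t$, strong convexity and integration by parts give
$$\mathbb E|x|^2\le\mathbb E[x\cdot\nabla V_t]=n,\qquad \mathbb E|\nabla V_t|^2=\mathbb E\operatorname{tr}\nabla^2V_t\le n(1+t\kappa).$$
Hence $t^2\,\mathbb E|\nabla W|^2=\mathbb E|\nabla V_t-x|^2\le t\kappa n$. Since $\nabla^2V_t\succeq I$, we have $\operatorname{Var}W\le\mathbb E|\nabla W|^2$ (Brascamp and Lieb, 1976). Therefore
$$\|\partial_t\sqrt{\mu_t}\|_2=\tfrac12\sqrt{\operatorname{Var}_{\mu_t}W}\le\tfrac12\sqrt{\kappa n/t}.$$
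The path $\pi_t=\mu_{t^2}$ thus has $\Lambda=\sqrt{\kappa n}$.

The value $\tau=\kappa$ is known from Ascolani, Lavenant and Zanella (2024), and we include a direct argument. Let $L_ig=\partial_i^2g-\partial_iV_t\,\partial_ig$ and $L=\sum_iL_i$. For $g\in C_c^\infty$, the integrated Bochner identity in one and in $n$ dimensions gives
$$\sum_i\mathbb E(L_ig)^2=\sum_i\mathbb E\big[(\partial_i^2g)^2+\partial_i^2V_t\,(\partial_ig)^2\big]\le\kappa\,\mathbb E\big[\|\nabla^2g\|_F^2+\nabla g\cdot\nabla^2V_t\nabla g\big]=\kappa\,\mathbb E(Lg)^2 .$$
Since $\mathbb E[L_ig\mid x_{-i}]=0$, the Cauchy–Schwarz inequality yields
$$\big(\mathbb E[\varphi\,Lg]\big)^2\le\kappa\,\mathbb E(Lg)^2\sum_i\mathbb E\operatorname{Var}(\varphi\mid x_{-i}).$$
The functions $Lg$ are dense in the mean-zero subspace of $L^2(\mu_t)$ (Cordero-Erausquelin, Fradelizi and Maurey, 2004). This proves (4.2) with $\tau=\kappa$.

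Finally, take $M_2=n$ in the construction. Only $S$ and $S^{-1}$ then depend on the target, and each needs one line query. $\square$

**Proof of Proposition 4.1.** We use the same path, together with a form of the Metropolis bijection of Neal (2012). Let $u\in(0,1)$ be the auxiliary variable. With probability $\frac12$, the map $F_k$ adds a uniform random number to $u$ modulo one.

Otherwise, draw a uniform index $i$, a length $h$ distributed as $|\mathcal N(0,1/\kappa)|$, and an offset $o$ uniform on $[0,2h)$. Let $x'=x+he_i$ if $\lfloor(x_i-o)/h\rfloor$ is even, and $x'=x-he_i$ if it is odd. With $\varrho=\rho_k(x')/\rho_k(x)$, set
$$F_k(x,u)=\begin{cases}(x',u/\varrho)&\text{if }u<\varrho,\\(x,u)&\text{otherwise.}\end{cases}$$
This is an involution that preserves $\rho_k$ and uses two point queries. On $x$, it acts as a random-walk Metropolis update of coordinate $i$ with proposal variance $1/\kappa$.

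For a one-dimensional potential with second derivative in $[1,\kappa]$, that update has spectral gap at least $c/\kappa$ (Andrieu et al., 2024, Theorem 1). Let $\bar\varphi(x)=\int\varphi(x,u)\,du$ and $v=\|\varphi-\bar\varphi\|^2$, with norms in $L^2(\rho_k)$. The shifts of $u$ show that $v\le\mathcal E_k(\varphi)$. Averaging over the involutions, and using (4.2) with $\tau=\kappa$, we get
$$\frac{c}{n\kappa^2}\operatorname{Var}\bar\varphi\le\mathbb E\|\bar\varphi\circ F_k-\bar\varphi\|^2\le2\,\mathbb E\|\varphi\circ F_k-\varphi\|^2+8v\le12\,\mathcal E_k(\varphi).$$
Since $\operatorname{Var}\varphi=v+\operatorname{Var}\bar\varphi$, Lemma 4.1 applies with $B=Cn\kappa^2$ and $\ell=\sqrt{\kappa n}/K$. $\square$

### A.2 Lower bounds for trained schemes

**The hard targets.** Like Ge, Lee and Lu (2020), we perturb a Gaussian by small bumps in independent blocks. Let $\gamma$ be the $\mathcal N(0,2/3)$ density and $\Phi$ its distribution function. Choose $\chi\in C_c^\infty(0,1)$ such that
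$$0\le\chi\le1,\qquad \chi=1\text{ on }\big[\tfrac1{4\omega},1-\tfrac1{4\omega}\big],\qquad |\chi'|\le C\omega,\qquad|\chi''|\le C\omega^2 .$$
For $\nu\in\{0,\dots,m-1\}^\omega$ and $y\in\mathbb R^\omega$, put
$$\chi_\nu(y)=\prod_{i=1}^\omega\chi\big(m\Phi(y_i)-\nu_i\big).$$
These $M=m^\omega$ functions have disjoint supports. Each has mean $\mu/M$ under $\gamma^{\otimes\omega}$, where $\mu=(\int\chi)^\omega\in[\frac12,1]$.

Let $b=\lfloor n/\omega\rfloor$, and let $x^{(l)}$ denote the variables of the $l$th clique. For an array of signs $\sigma=(\sigma_{l,\nu})$, define
$$e^{-V_\sigma(x)}=\prod_{i=1}^n\gamma(x_i)\prod_{l=1}^b\Big(1+a\sum_\nu\sigma_{l,\nu}\,\chi_\nu(x^{(l)})\Big),\qquad a=\frac{c_0}{m^2\omega^3}.$$
The matrix $\nabla^2V_\sigma-\frac32I$ is block diagonal, with blocks of size $\omega$ and entries bounded by $Cam^2\omega^2$. For a small absolute constant $c_0\le1$, its norm is at most $\frac12$. Each $\chi_\nu$ is constant near the origin, because $m\Phi(0)$ is an integer or a half-integer. So all these targets lie in $\mathcal P(G_{n,\omega},2)$.

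We use three properties of this family:

- a line query is determined by at most $m$ signs;
- the value of $V_\sigma$ at a point is determined by at most $b$ signs;
- if $\bar\sigma_l$ is the average sign in block $l$, then
$$Z_\sigma=\prod_{l=1}^b(1+a\mu\bar\sigma_l). \tag{A.4}$$

**Lemma A.1 (Certifying a normalizing constant).** *Assume (5.1) and $\varepsilon\le1/50$. For each $\theta\in\{0,1\}^s$, let $w_\theta(\sigma)\ge0$ be the output of a randomized algorithm that adaptively reads at most $Q\ge1$ signs. Suppose that:*

1. *$\mathbb E\,w_\theta(\sigma)\le Z_\sigma$ for all $\theta$ and $\sigma$;*
2. *for at least half of all $\sigma$, some $\theta$ satisfies $\mathbb E(1-w_\theta(\sigma)/Z_\sigma)_+\le2\varepsilon$.*

*Then $Q>(ab)^2/\big(400^2\,\varepsilon^2\log(1/\varepsilon)\big)$.*

Step 1 below is the presampling device of Unruh (2007) and Coretti et al. (2018). The lemma is also related to proofs of proximity for Hamming weight (Gur and Rothblum, 2018).

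**Proof.** Put $N=n/\varepsilon$, $k=\log(1/\varepsilon)$ and $p=400\varepsilon/(ab)$. Suppose, for a contradiction, that $Qkp^2\le1$. Then $p<1$ and $Q\le N^2$.

Let $\sigma$ be uniform. There is a single $\theta$ for which the set $A$ of arrays satisfying the inequality in condition 2 has $\mathbb P(A)\ge2^{-s-1}\ge e^{-(s+1)}$. Fix this $\theta$ and write $w=w_\theta$.

*Step 1: remove the effect of training.* A *subcube* $\Gamma$ is obtained by fixing some of the signs. Let $|\Gamma|_*$ be the number fixed. Choose $\Gamma$ to maximize
$$e^{-\varepsilon|\Gamma|_*/Q}\;\mathbb P(A\mid\Gamma).$$
Comparison with the whole cube gives
$$\mathbb P(A\mid\Gamma)\ge e^{-(s+1)},\qquad|\Gamma|_*\le(s+1)Q/\varepsilon\le(s+1)N^3\le M/2. \tag{A.5}$$
In particular, at least half of the signs in every block remain free.

Let $\Gamma'\subset\Gamma$ fix at most $Q$ further signs. Maximality gives $\mathbb P(A\mid\Gamma')\le e^\varepsilon\,\mathbb P(A\mid\Gamma)$. By Bayes' rule,
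$$\mathbb P(\Gamma'\mid A\cap\Gamma)\le e^{\varepsilon}\,\mathbb P(\Gamma'\mid\Gamma).$$
Once the internal randomness is fixed, the possible runs of the algorithm partition $\Gamma$ into such subcubes. Hence every function $g\ge0$ of the output satisfies
$$\mathbb E[g\mid A\cap\Gamma]\le e^\varepsilon\,\mathbb E[g\mid\Gamma]. \tag{A.6}$$

*Step 2: the output is rarely much below a fixed number.* Let $\bar Z=\mathbb E[Z_\sigma\mid\Gamma]$ and $f=(1-w/\bar Z)_+\in[0,1]$. The blocks are independent given $\Gamma$, so $\bar Z$ is the product (A.4) with each $\bar\sigma_l$ replaced by its conditional mean.

If no $\bar\sigma_l$ falls more than $\varepsilon/b$ below that mean, then $Z_\sigma\ge(1-\varepsilon/b)^b\bar Z\ge(1-\varepsilon)\bar Z$, since $a\le\frac12$. Hoeffding's inequality, (A.5) and (5.1) therefore give
$$\mathbb P\big(Z_\sigma<(1-\varepsilon)\bar Z\mid A\cap\Gamma\big)\le b\,e^{s+1}e^{-M\varepsilon^2/(2b^2)}\le b\,e^{-(s+1)(N-1)}\le\frac bN\le\varepsilon .$$
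When $Z_\sigma\ge(1-\varepsilon)\bar Z$, we have $f\le(1-w/Z_\sigma)_++\varepsilon$. By the definition of $A$, it follows that $\mathbb E[f\mid A\cap\Gamma]\le4\varepsilon$. Applying (A.6) to $g=1-f$ yields
$$\mathbb E[f\mid\Gamma]\le1-e^{-\varepsilon}(1-4\varepsilon)\le5\varepsilon. \tag{A.7}$$

*Step 3: a small bias changes this by at most a constant factor.* Let $\mathbb E_p$ refer to the law on $\Gamma$ under which the free signs are independent with mean $-p$. Let $L$ be the likelihood ratio of a run under this law, relative to the uniform law on $\Gamma$. Each newly read free sign multiplies $L$ by $1+p$ or $1-p$. By induction on the number of signs read,
$$\mathbb E[L^k\mid\Gamma]\le\Big(\frac{(1+p)^k+(1-p)^k}{2}\Big)^Q\le\cosh(kp)^Q\le e^{Qk^2p^2/2}.$$
Since $0\le f\le1$, Hölder's inequality and (A.7) give
$$\mathbb E_pf=\mathbb E[fL\mid\Gamma]\le(5\varepsilon)^{1-1/k}e^{Qkp^2/2}\le5e^{3/2}\varepsilon<23\varepsilon. \tag{A.8}$$

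*Step 4: the bias lowers the normalizing constant.* At least half of each block is free, and $\mu\ge\frac12$. So the bias lowers the mean of each factor in (A.4) by at least $ap/4$. Each factor is at most $2$, and the factors are independent. Hence
$$\mathbb E_pZ_\sigma/\bar Z\le(1-ap/8)^b\le e^{-50\varepsilon}\le1-25\varepsilon .$$
Condition 1 now gives $\mathbb E_pf\ge1-\mathbb E_pw/\bar Z\ge25\varepsilon$. This contradicts (A.8). $\square$

**Proof of Theorem 5.1.** Restrict the scheme to the targets $V_\sigma$. Fix a seed for which the error, averaged over $\sigma$, is at most $\varepsilon$. At least half of the arrays then have error at most $2\varepsilon$. Let $T_\sigma$ be the map assigned to $\sigma$, and let $\Sigma_\theta$ be the set of arrays that are assigned the string $\theta$. There are finitely many arrays, so we may discard all their exceptional null sets at once.

For $\sigma\notin\Sigma_\theta$, the algorithms need not compute a bijection. We therefore include a test of injectivity in the weight. Define $w_\theta(\sigma)$ for *every* $\sigma$ as follows, answering each query by reading the relevant signs of $\sigma$.

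1. Draw $x\sim\eta$. Run the forward algorithm on $(\theta,x)$ for at most $q$ queries.
2. If no array in $\Sigma_\theta$ agrees with the signs read, return $0$. Otherwise, let $\sigma^*$ be the first such array in a fixed ordering. The run is identical to the run on $\sigma^*$, so its output is $y=T_{\sigma^*}(x)$.
3. Run the inverse algorithm on $(\theta,y)$ for at most $q$ queries. Unless it outputs $x$, return $0$.
4. Return $e^{-V_\sigma(y)}\,|\det\nabla T_{\sigma^*}(x)|\,/\,\eta(x)$.

This procedure reads at most $Q=2qm+b$ signs. The Jacobian in the last step is determined by $x$ and $\sigma^*$, and needs no query.

We check condition 1 of Lemma A.1. Fix $\theta$ and $\sigma$. On the set of points $x$ that reach the last step, $x\mapsto y$ is injective, because the inverse algorithm recovers $x$ from $y$. Split this set into finitely many measurable pieces according to $\sigma^*$. On each piece, $x\mapsto y$ is a restriction of $T_{\sigma^*}$, and the images of the pieces are disjoint. Changing variables on each piece gives
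$$\mathbb E\,w_\theta(\sigma)\le\int e^{-V_\sigma}=Z_\sigma .$$

For condition 2, let $\sigma\in\Sigma_\theta$. Then $y=T_\sigma(x)$, and both tests are passed. Two $C^1$ maps that agree on a measurable set have the same derivative almost everywhere on that set. Hence $w_\theta(\sigma)$ is almost surely the importance weight of $T_\sigma$, and (5.3) gives condition 2.

Lemma A.1 now applies. Since $ab\ge c_0n/(2m^2\omega^4)$ and $Q\le2m(q+n)$, we obtain (5.2).

Finally, suppose that the forward algorithm computes a map for every target and every $\theta$. For each $\theta$, use those maps in place of $T_\sigma$, let $\sigma^*$ range over all arrays, and omit the third step. The output is then the importance weight of the map computed from $(\theta,\sigma)$, and (5.3) gives both conditions. $\square$

**Proof of Corollary 5.1.** For Part 1, take $m=2$ in Theorem 5.1.

For Part 2, we may assume that $s\le N^2$. Take $m=\lceil(4N^5)^{1/\omega}\rceil$, which satisfies (5.1). Then (5.2) gives
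$$q+n\ge c_\Delta\,N^{2-25/(\Delta+1)}/\log N ,$$
where $c_\Delta>0$ depends only on $\Delta$. For large $N$, the right side exceeds $2N^{2-25/\Delta}$. The claim follows because $n\le N\le N^{2-25/\Delta}$. $\square$

**Proof of Theorem 5.2.** Let $u=w/Z$. Since $\mathbb E\,u\le1$,
$$-\mathbb E\log u\ge\mathbb E[u-1-\log u]\ge\tfrac12\mathbb E(1-u)_+^2\ge\tfrac12\big(\mathbb E(1-u)_+\big)^2 .$$
So $\mathbb E(1-w/Z)_+\le\varepsilon$ after training. Fix the seed as in the proof of Theorem 5.1, and apply Lemma A.1 with $Q=qm+1$. $\square$

### A.3 The lower bound for explicit models

**Proof of Theorem 5.3.** We use three known results.

- Counting perfect matchings in cubic graphs is $\#\mathsf P$-hard (Dagum and Luby, 1992).
- The acceptance probability of a Boolean circuit can be approximated within a factor of two in deterministic polynomial time with a $\Sigma_2^p$ oracle (Stockmeyer, 1985).
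- $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ (Toda, 1991).

*Step 1: accurate normalizing constants count matchings.* Let $Z(\lambda)$ be the integral of the right side of (5.4), and let $\zeta=\mathbb E_\eta\sin^2x_1=(1-e^{-2})/2$. Expand the product. Odd powers of $\sin x_i$ have mean zero, so
$$Z(\lambda)=\sum_{k=0}^nt_k(\zeta\lambda)^k,$$
where $t_k$ counts the sets of $k$ edges in which every node has degree $0$ or $2$. By taking complements, $t_n$ is the number of perfect matchings. Also $1\le Z(\lambda)\le2^n$.

The $n$th finite difference of $Z$ at the points $j/(20n)$, $0\le j\le n$, equals $n!\,(\zeta/20n)^n\,t_n$. The coefficient of $t_n$ is at least $(\zeta/20e)^n\ge2^{-7n}$. Values of $Z$ with relative error $2^{-10n}$ therefore determine $t_n$ with error at most $2^n\,2^n\,2^{7n}\,2^{-10n}<\frac14$.

*Step 2: accurate maps certify $Z$.* Fix one of these values of $\lambda$. Put $\delta=2^{-10n-4}$ and $\varepsilon=\delta^2$. Consider all descriptions $d$ in dimension $n$ whose length is within the assumed bound, which is now polynomial in $n$. The importance weight $w_d$ of each has mean $Z$.

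Generate $x\sim\eta$ from fair bits through the Gaussian quantile function. Outside an event of probability at most $\delta$, all the uniform variables lie in $[\delta/2n,\,1-\delta/2n]$. There, polynomially many bits suffice to compute in polynomial time a rational number $\hat\ell_d$ with $|\hat\ell_d-\log w_d|\le\delta$. Indeed, one call to the evaluation algorithm bounds $|T_d(x)|$ by $2^{\mathrm{poly}(n)}$, and a second call attains the precision needed. Thus
$$p(d,y)=\mathbb P(\hat\ell_d<y)$$
is the acceptance probability of a circuit that can be built in polynomial time. It has two properties.

- For every $d$, we have $Z=\mathbb E\,w_d\ge(1-p(d,y)-\delta)\,e^{y-\delta}$. So $p(d,y)\le8\delta$ implies $y\le\log Z+11\delta$.
- If $T_d$ has error at most $\varepsilon$, then $\mathbb P(w_d<(1-\delta)Z)\le\delta$, by (5.3) and Markov's inequality. So $p(d,y)\le2\delta$ whenever $y\le\log Z-3\delta$.

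Let $\hat p$ be Stockmeyer's approximation of $p$. Let $y^*$ be the largest multiple of $\delta$ in $[-1,n]$ for which some $d$ has $\hat p(d,y^*)\le4\delta$. The two properties give $|y^*-\log Z|\le11\delta$, so $e^{y^*}$ has relative error below $2^{-10n}$.

Binary search finds $y^*$ in polynomial time with a $\Sigma_3^p$ oracle, which guesses $d$ and $y$ and evaluates $\hat p$. By Step 1, $\mathsf P^{\#\mathsf P}\subseteq\mathsf P^{\Sigma_3^p}$. Toda's theorem then implies that the hierarchy collapses. $\square$
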